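\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Convergence and resummation]{Convergence and Resummation for the \linebreak Davis and Norman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal consumption over an infinite horizon in the Black-Scholes model with relative bid-ask spread $\lambda$, for constant relative risk aversion $\gamma$. If the Merton proportion $\theta>0$ differs from one, the boundaries of the no-trade region are known to be power series in $\lambda^{1/3}$. We study how far these series reach, and what replaces them. Let $\kappa>0$ be twice the frictionless consumption rate divided by the variance of the stock. As $(1+\theta)|1-\theta|/\kappa\to0$, the radius of convergence in $\lambda$ is asymptotic to $|\zeta|^2\gamma\theta(1-\theta)^4/\kappa^3$, where $\zeta$ is a smallest nonzero root of $e^\zeta=1+\zeta$. We construct another series, with elementary coefficients, which converges as soon as the leading-order width of the no-trade region is smaller than $\theta$ and $|1-\theta|$ by a factor depending only on $\gamma$. For $(\theta,\kappa)$ in compact subsets of $(0,\infty)^2$, it is an asymptotic expansion of arbitrary order, uniformly across $\theta=1$. At $\theta=1$ it becomes a series in $\lambda^{1/2}$, which diverges for almost every impatience rate.
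\end{abstract}

\maketitle

\section{Introduction}

In the Black-Scholes model, an investor with constant relative risk aversion $\gamma$ holds a fixed fraction $\theta$ of her wealth in the stock and consumes at a fixed relative rate $c_0$ (Merton \cite{merton}). With a relative bid-ask spread $\lambda$, she only trades when this fraction reaches an endpoint of an interval $[q_-,q_+]$. This was found by Magill and Constantinides \cite{mc} and proved by Davis and Norman \cite{dn} and Shreve and Soner \cite{ss}.

Explicit information about $q_\pm$ comes mainly from asymptotics. For $\theta\neq1$, Jane\v{c}ek and Shreve \cite{js} established the \emph{cube-root law}
\begin{equation}\label{eq:cube}
q_\pm\approx\theta\pm h_0,\qquad h_0=\left(\frac{3\theta^2(1-\theta)^2}{4\gamma}\,\lambda\right)^{1/3}.
\end{equation}
Its analogues underlie the general theory of small transaction costs (cf., e.g., \cite{kmk17,st}). For logarithmic utility, Gerhold, Muhle-Karbe and Schachermayer \cite{gms} used the shadow prices of \cite{kmk10} to show that \eqref{eq:cube} is the beginning of a convergent power series in $\lambda^{1/3}$. Choi \cite{choi} did the same for power utility (also compare \cite{hp,hht}).

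These results give no information on the spreads for which the series converge. Moreover, the coefficients computed in \cite[Corollary 4.7]{gms} grow with the impatience rate and explode as $\theta\to1$. The case $\theta=1$ is excluded in \cite{gms}, and its leading term is of a different order (see \cite{js,htz,hht}).

In this article, we show that consumption can confine the cube-root expansion to very small spreads, and we replace it by an expansion without this defect. Write $\sigma$ for the volatility and $\kappa=2c_0/\sigma^2$. There are three main results, each valid for every fixed $\gamma>0$.

The first concerns the radius of convergence $\lambda_*$, measured in terms of $\lambda$. We prove in Theorem \ref{thm:radius} that
\begin{equation}\label{eq:radius}
\lambda_*\sim|\zeta|^2\,\frac{\gamma\theta(1-\theta)^4}{\kappa^3}\qquad\text{as}\quad\frac{(1+\theta)|1-\theta|}{\kappa}\to0,
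\end{equation}
where $\zeta\approx2.089+7.461i$ solves $e^\zeta=1+\zeta$, so that $|\zeta|^2\approx60.04$. This covers both $\theta\to1$ and, for any fixed $\theta\ne1$, large consumption rates. The situation without consumption is quite different. For the growth-optimal portfolio with $0<\theta<1$, the series converge for \emph{all} $\lambda<1$ if and only if $1/14\le\theta\le13/14$ (Proposition \ref{prop:growth}).

The second result is a resummation (Theorem \ref{thm:main}). Let $\cL(w)=\coth w-1/w$ be the Langevin function, put $\Lambda=-\log(1-\lambda)$, and define $h>0$ by
\begin{equation}\label{eq:h}
4\gamma h^2\cL(w)=\kappa\theta\Lambda,\qquad w=\frac{\kappa h}{\theta(1-\theta)^2}.
\end{equation}
For $\theta=1$ this is to be read with $w=\infty$ and $\cL(w)=1$. We construct series for $q_\pm$ which begin with
\begin{equation}\label{eq:langevin}
q_\pm\approx\theta+h\,(\pm1-\cL(w)),
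\end{equation}
and whose terms are elementary and recursively computable. They converge whenever $h\le\varepsilon\min(\theta,|1-\theta|)$, with $\varepsilon$ independent of all market parameters. Near $\theta=1$, this extends the range of convergence from spreads of order $(1-\theta)^4$ to spreads of order $(1-\theta)^2$. Beyond that range the series remain asymptotic. For $(\theta,\kappa)$ in any compact subset of $(0,\infty)^2$, the terms of degree less than $N$ leave an error $O(h\lambda^{N/4})$, uniformly across $\theta=1$.

The third result shows that convergence does fail in the end. For $\theta=1$ we obtain a complete expansion in powers of $\lambda^{1/2}$, and it diverges for almost every impatience rate (Theorem \ref{thm:div}).

As an illustration, take logarithmic utility, $\sigma=20\%$, an impatience rate of $10\%$, and $\theta=0.9$. Then the right-hand side of \eqref{eq:radius} is less than half a basis point. For $\lambda=1\%$, the cube-root law gives the interval $[0.86,0.94]$, whereas \eqref{eq:langevin} gives $[0.69,0.90]$. These figures are evaluations of the leading terms; we do not compute the constants in the error bounds.

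Our starting point is the reduction to a first-order equation due to Choi, S\^irbu and \v{Z}itkovi\'c \cite{csz} and Hobson, Tse and Zhu \cite{htz}, with the interpretation given in \cite{hht}. Formula \eqref{eq:langevin} by itself solves a classical control problem for Brownian motion with drift (compare \cite{ht}). What is new is its uniform validity for the Davis and Norman problem, the series built on it, and the results on convergence and divergence.

Section 2 describes the model, and Section 3 motivates the new expansion. It is constructed and verified in Section 4. Section 5 deals with the radius of convergence, and Section 6 with the case $\theta=1$.

\section{The Merton problem with transaction costs}

Let $W$ be a Brownian motion with its augmented filtration. The bond has price one. The stock is bought at the ask price $S$, where
\[
dS_t/S_t=\mu\,dt+\sigma\,dW_t,\qquad S_0,\mu,\sigma>0,
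\]
and sold at the bid price $(1-\lambda)S$, where $0<\lambda<1$. The investor starts with $\eta_B$ bonds and $\eta_S\ge0$ shares, and $\eta_B+(1-\lambda)\eta_SS_0>0$.

\begin{definition}
A \emph{policy} consists of predictable holdings $\varphi^0$ and $\varphi=\eta_S+\varphi^\uparrow-\varphi^\downarrow$, with $\varphi^\uparrow,\varphi^\downarrow$ increasing and null at time $0-$, and of a progressive, locally integrable consumption rate $C\ge0$. It is \emph{admissible} if
\[
d\varphi^0_t=(1-\lambda)S_t\,d\varphi^\downarrow_t-S_t\,d\varphi^\uparrow_t-C_t\,dt,\qquad\varphi^0_{0-}=\eta_B,
\]
and the liquidation value $\varphi^0+(1-\lambda)\varphi^+S-\varphi^-S$ is nonnegative.
\end{definition}

\begin{definition}
Let $\delta,\gamma>0$ and $\cU(x)=x^{1-\gamma}/(1-\gamma)$, with $\cU=\log$ for $\gamma=1$. An admissible policy is \emph{optimal} if it maximizes $E\int_0^\infty e^{-\delta t}\cU(C_t)\,dt$. This expectation is set to $-\infty$ if the negative part of the integrand is not integrable.
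\end{definition}

We assume that the frictionless problem is well-posed.

\begin{standingassumption}
With $\theta:=\mu/(\gamma\sigma^2)$,
\[
c_0:=\frac\delta\gamma-\frac{(1-\gamma)\sigma^2\theta^2}{2}>0.
\]
\end{standingassumption}

In particular, $\theta\ge1$ is allowed. As above, $\kappa=2c_0/\sigma^2$ and $\Lambda=-\log(1-\lambda)$. We measure each trading boundary at the price at which the trade takes place. Thus $q_-$ is a fraction of wealth in terms of the ask price, and $q_+$ in terms of the bid price. The boundaries of \cite{gms}, which both refer to the ask price, are
\begin{equation}\label{eq:ask}
\underline\theta=q_-,\qquad\overline\theta=\frac{q_+}{1-\lambda(1-q_+)}.
\end{equation}
The risk aversion $\gamma$ is fixed throughout, and all constants may depend on it.

\section{Heuristic derivation of the expansion}

A \emph{shadow price} is a frictionless price $\tilde S\in[(1-\lambda)S,S]$ which yields the same maximal utility as the market with transaction costs. Let $q_t$ be the fraction of wealth in the stock in terms of $\tilde S$, and try
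\begin{equation}\label{eq:shadow}
\tilde S_t=S_t\exp\left(-\int_{q_-}^{q_t}k(q)\,dq\right)
\end{equation}
with a function $k\ge0$. Put
\begin{equation}\label{eq:defs}
p=q(1-q),\qquad u=\frac{p^2k}{1+pk},\qquad c=c_0+\frac{(1-\gamma)\sigma^2}{2}\left((q-\theta)^2+\frac u\gamma\right).
\end{equation}
The frictionless optimality conditions for $\tilde S$ identify $c$ as the relative consumption rate, and lead to the following problem. It is the one of \cite{htz,hht}, written for a different unknown. We verify it in Proposition \ref{prop:shadow}.

\begin{definition}\label{def:fbp}
A solution of the \emph{free boundary problem} consists of $0<q_-<\theta\le q_+$ and $k\in C^1([q_-,q_+])$, with $1+pk>0$ and with $k>0$ on $(q_-,q_+)$, such that
\begin{gather}
u'+\frac{2c}{\sigma^2}\,qk=-2\gamma(q-\theta),\label{eq:ode}\\
p(q_-)k(q_-)=0,\qquad k(q_+)=0,\qquad\int_{q_-}^{q_+}k\,dq=\Lambda.\label{eq:bc}
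\end{gather}
\end{definition}

The first term in \eqref{eq:ode} stems from the diffusion of $q_t$. The second stems from the drift caused by consuming out of the bank account. On an interval of half-width $h$ near $\theta$, the size of the second term relative to the first is the number $w$ in \eqref{eq:h}. Expanding in $\lambda^{1/3}$ amounts to treating $w$ as small.

We keep both terms instead, and only freeze their coefficients:
\[
\theta^2(1-\theta)^2k'+\kappa\theta k=-2\gamma(q-\theta).
\]
This equation has a solution vanishing at $q_\pm$ exactly when $\theta$ is the mean of the density proportional to $e^{wq/h}$ on $[q_-,q_+]$. This gives \eqref{eq:langevin}, and integrating the equation then gives \eqref{eq:h}.

From now on, $h$ and $w$ are \emph{defined} by \eqref{eq:h}. This is possible because $h^2\cL(w)$ increases from $0$ to $\infty$ with $h$. To see what has been neglected, set
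\begin{equation}\label{eq:param}
D=\sqrt{\theta^2(1-\theta)^2+\kappa\theta h},\qquad\tau=\frac{\theta(1-\theta)}{D},\qquad\alpha=\frac h\theta,\qquad\rho=\frac{\theta h}{D},
\end{equation}
and $\nu=1-\tau^2$. Then $|\tau|<1$ and $w=\nu/\tau^2$. Substitute $q=\theta+hx$ and $k(q)=\gamma h^2K(x)/D^2$, and write
\[
P=(1+\alpha x)(\tau-\rho x),\qquad Q=1+\gamma\alpha\rho PK,\qquad U=P^2K/Q.
\]
Then $p=DP$, $1+pk=Q$ and $u=\gamma h^2U$. Hence \eqref{eq:ode}--\eqref{eq:bc} is equivalent to
\begin{gather}
U'+(1+\alpha x)\big(\nu+(1-\gamma)\alpha\rho^2(x^2+U)\big)K=-2x,\label{eq:ODE}\\
P(x_-)K(x_-)=0,\qquad K(x_+)=0,\qquad\int_{x_-}^{x_+}K\,dx=M:=\frac{4\cL(w)}{\nu}.\label{eq:BC}
\end{gather}
Here $M$ is a continuous positive function of $\tau$. It equals $4$ at $\tau=0$ and tends to $4/3$ as $|\tau|\to1$. For $\alpha=\rho=0$ we recover the frozen problem, with boundaries $x^0_\pm=\pm1-\cL(w)$.

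This suggests expanding in $\alpha$ and $\rho$ for fixed $\tau$. The difficulty is that the perturbation becomes singular as $\tau\to0$. Then $K$ develops a boundary layer at $x_-$, and $P$ may vanish in $[x_-,x_+]$.

\section{Construction of the expansion and of the shadow price}

We first study \eqref{eq:ODE}--\eqref{eq:BC} with $\tau,\alpha,\rho$ as independent parameters. Since $Q^2U'=P^2K'+PP'K(1+Q)$, equation \eqref{eq:ODE} can be written as
\begin{equation}\label{eq:K}
P^2K'=-2x-Kg(x,K),
\end{equation}
where
\[
g=(PP'+2\gamma\alpha\rho xP)(1+Q)+Q^2(1+\alpha x)\big(\nu+(1-\gamma)\alpha\rho^2(x^2+U)\big).
\]
This is a polynomial in $x,K,\tau,\alpha,\rho$, and $g=\nu$ for $\alpha=\rho=0$. We only consider solutions in the box $|x|\le3$, $|K|\le40$, and take $\alpha,\rho$ so small that $|Q-1|\le1/2$ there.

\begin{lemma}\label{le:sign}
Let $K$ be a real $C^1$-solution of \eqref{eq:K} on $[x_-,b]$, where $x_-<0$ and $P(x_-)K(x_-)=0$. Suppose that $g>0$ at the zeros of $P$. Then $K$ has at most one zero $x_+$ in $(x_-,b]$. It is positive before $x_+$ and negative afterwards. We have $x_+>0$ if $\tau\ne0$, and $x_+=0$ if $\tau=0$.
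\end{lemma}

\begin{proof}
By \eqref{eq:K}, either $K(x_-)=0<K'(x_-)$, or $P(x_-)=0<K(x_-)$. At a zero of $K$ we have $P^2K'=-2x$. So $K'>0$ at negative zeros, and $K'<0$ at positive ones. In particular, $K$ stays positive as long as $x<0$.

If $\tau\neq0$ and $K(0)=0$, then $K'(0)=0$ and $\tau^2K''(0)=-2$, contradicting positivity to the left of $0$. If $\tau=0$, then $P(0)=0$, and \eqref{eq:K} gives $K(0)=0$ and $K'(0)=-2/g<0$. In both cases the claim follows, because $K$ cannot cross zero upwards for $x>0$.
\end{proof}

Next, we treat the case where $\rho$ is small compared to $\tau$. It is essential that the radius below does not depend on $\tau$.

\begin{lemma}\label{le:conv}
There is $r>0$ such that the following holds for all $0<|\tau|<1$. There are holomorphic functions
\begin{equation}\label{eq:series}
x_\pm=\sum_{i,j\ge0}a^\pm_{ij}(\tau)\,\alpha^i\rho^j,\qquad|\alpha|<r,\quad|\rho|<r|\tau|,
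\end{equation}
bounded by $3$ and with $a_{00}^\pm=x^0_\pm$. For real $\alpha,\rho$, they satisfy $x_-<0<x_+$ and are the boundaries of a real solution of \eqref{eq:ODE}--\eqref{eq:BC}. The $a^\pm_{ij}$ are recursively computable rational functions of $\tau$ and $e^{2w}$.
\end{lemma}

\begin{proof}
Put $\beta=\rho/\tau$, and let $x_\pm-x^0_\pm$, $\alpha$ and $\beta$ be complex numbers of modulus less than $r_0$. We solve \eqref{eq:K} with $K(x_-)=0$ along the segment $x=x_-+s(x_+-x_-)/2$, $0\le s\le2$. The equation becomes
\[
\tau^2\frac{dK}{ds}=-\omega\,(2x+Kg),\qquad\omega=\frac{x_+-x_-}{2(1+\alpha x)^2(1-\beta x)^2}.
\]
We can choose $r_0$, independently of $\tau$, such that $|2\omega x|\le7$ and $\Re(\omega g)\ge\nu-1/8$ as long as $|K|\le40$. Then
\[
\tau^2\,d|K|/ds\le7-(\nu-1/8)|K|.
\]
For $\tau^2\le1/2$ this yields $|K|<19$. For $\tau^2\ge1/2$ it yields $d|K|/ds\le14+|K|/4$, and so $|K|<37$. The solution thus exists on the whole segment, and
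\[
\Psi(x_-,x_+,\alpha,\beta)=\left(K(x_+),\ \int_{x_-}^{x_+}K\,dx-M\right)
\]
is holomorphic on a polydisc of radius $r_0$, with a bound independent of $\tau$. It vanishes at the center $(x^0_-,x^0_+,0,0)$.

For $\alpha=\beta=0$ we have $\partial K(x)/\partial x_-=2x_-\tau^{-2}e^{-w(x-x_-)}$, and $\tau^{-2}=1+w$. At the center, therefore, $\partial\Psi_2/\partial x_+=0$ and
\begin{equation}\label{eq:jac}
\frac{\partial\Psi_1}{\partial x_+}=-2(1+w)(1-\cL),\qquad\frac{\partial\Psi_2}{\partial x_-}=-2(1+w)(1+\cL)\frac{1-e^{-2w}}{w}.
\end{equation}
Both expressions are negative and have nonzero limits as $w\to0$ and as $w\to\infty$. So the Jacobian determinant with respect to $(x_-,x_+)$ is bounded away from zero. By Cauchy's estimates, the first two derivatives of $\Psi$ are uniformly bounded on a smaller polydisc. The implicit function theorem therefore gives a locally unique holomorphic solution of $\Psi=0$ for $|\alpha|,|\beta|<r$, with $r$ independent of $\tau$. By uniqueness it is real for real parameters, and $x_+>0$ by Lemma \ref{le:sign}.

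Finally, expand $K$ in powers of $\alpha$ and $\rho$. Each coefficient solves $\tau^2y'+\nu y=f$, $y(x_-)=0$, with $f$ determined by the previous ones. By induction, it is a polynomial in $x$, $x_-$ and $e^{-w(x-x_-)}$, with coefficients rational in $\tau$. Since $x^0_+-x^0_-=2$, all derivatives of $\Psi$ at the center are rational in $\tau$ and $e^{2w}$. Hence so are the $a^\pm_{ij}$.
\end{proof}

For small $\tau$, we bring \eqref{eq:K} into a normal form, as in the Poincar\'e--Dulac theory of saddle-nodes (cf.\ \cite{iy}). Let
\[
X=P^2\partial_x-(2x+Kg)\partial_K,
\]
so that $X$ acts as $P^2\,d/dx$ along solutions. The point of the next lemma is that no negative powers of $\tau$ occur.

\begin{lemma}\label{le:normal}
Let $N\ge1$. There are polynomials $\xi(x,K)$, $f(x,K)$, $B(x)$, $R(x)$, with coefficients polynomial in $\alpha,\rho,\tau,1/\nu$, such that
\[
X\xi+B\xi\qquad\text{and}\qquad Xf+(P^2)'f+R'-K
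\]
only contain terms of degree at least $N$ in $(\alpha,\rho)$. For $\alpha=\rho=0$ they reduce to
\[
\xi_0=K+\frac2\nu\left(x-\frac{\tau^2}{\nu}\right),\qquad f_0=-\frac{\xi_0}{\nu},\qquad B_0=\nu,\qquad R_0'=K-\xi_0.
\]
\end{lemma}

\begin{proof}
In the coordinates $(x,\xi_0)$, the part of $X$ of degree zero is $X_0=\tau^2\partial_x-\nu\xi_0\partial_{\xi_0}$. This settles degree zero. Since $(P^2)'$ has no term of degree zero, the equations in degree $n\ge1$ have the form
\[
(X_0+\nu)\xi_n+B_n\xi_0=\pi_n,\qquad X_0f_n+R_n'=\tilde\pi_n,
\]
where $\pi_n,\tilde\pi_n$ are known polynomials. On terms $y(x)\xi_0^m$, the operator $X_0$ acts as $\tau^2\partial_x-m\nu$. For integers $j\ne0$, the operator $\tau^2\partial_x-j\nu$ is inverted on polynomials by a terminating Neumann series. This takes care of all terms except those with $m=1$ in the first equation and with $m=0$ in the second. These are absorbed by $B_n$ and $R_n'$, respectively.
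\end{proof}

\begin{lemma}\label{le:asym}
Let $|\tau|\le1/2$, let $\alpha$ and $\rho\neq0$ be real, and put $\epsilon=|\alpha|+|\rho|$. If $\epsilon$ is small enough, independently of $\tau$, then \eqref{eq:ODE}--\eqref{eq:BC} has a $C^1$-solution with $x_-\in[-5/2,-1/2]$. The $a^\pm_{ij}$ extend continuously to $\tau=0$, and every such solution satisfies
\[
x_\pm=\sum_{i+j<N}a^\pm_{ij}(\tau)\,\alpha^i\rho^j+O(\epsilon^N)
\]
for all $N\ge1$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
As $\nu\ge3/4$, we may assume that $g\ge1/2$, $\partial_K(Kg)\ge1/2$ and $|(P^2)'|\le1/8$ on our box. There, $P$ has at most one zero, $x_*=\tau/\rho$.

\emph{Step 1: the initial value problem.} Let $x_-\in[-3,0)$ with $x_-\ne x_*$. Replace $P^2$ by $P^2+s$, $s>0$, on the left-hand side of \eqref{eq:K}, and solve with $K(x_-)=0$. As $g\ge1/2$, the solution satisfies $|K|\le12$ on $[x_-,3]$. After differentiation, we see that $y=K'$ and $y=K''$ both solve equations
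\[
(P^2+s)y'=-Ay+F,\qquad A\ge1/4,
\]
where $F$ is bounded in terms of the derivatives of lower order. Hence $|y|\le\max(|y(x_-)|,4\sup|F|)$, which is bounded as $s\to0$. By the Arzel\`a--Ascoli theorem, we obtain a $C^1$-solution of \eqref{eq:K} on $[x_-,3]$. If $x_-=x_*>-3$, we use the restriction of a solution started further to the left.

Any two solutions satisfy
\begin{equation}\label{eq:contr}
|K-\tilde K|(x)\le|K-\tilde K|(x')\exp\left(-\frac12\int_{x'}^xP^{-2}\right),\qquad x'<x,
\end{equation}
with $e^{-\infty}=0$. This is clear if $x_*\notin[x',x]$, and otherwise follows by letting an endpoint tend to $x_*$. So the solution with $P(x_-)K(x_-)=0$ is unique.

Moreover, its value at any $x>x_-$ is continuous in $x_-$. To see this, compare two nearby starting points and let $x'$ be the larger one. If $P(x_-)\ne0$, the first factor in \eqref{eq:contr} is small; otherwise the second one is. By dominated convergence, $I(x_-):=\int_{x_-}^3K^+dx$ is continuous.

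\emph{Step 2: two approximate equations.} Let $x_-\in[-5/2,-1/2]$. Fix $N$, and let $\epsilon$ be so small that $B\ge1/2$ in Lemma \ref{le:normal}. Along the solution, $P^2\,d\xi/dx=-B\xi+O(\epsilon^N)$. Variation of constants gives
\begin{equation}\label{eq:xi}
\xi(x,K(x))=\xi(x_-,0)\,T(x)+O(\epsilon^N),\qquad T(x)=\exp\left(-\int_{x_-}^x\frac{B}{P^2}\right),
\end{equation}
for $x>x_-$. The error is uniform because the kernel $BP^{-2}\exp(-\int B/P^2)$ has mass at most one. If $x_*\in[x_-,x]$, then $T(x)=0$, and \eqref{eq:xi} follows by letting an endpoint tend to $x_*$ as before.

For $N=1$ and small $\epsilon$, \eqref{eq:xi} shows that $K(1)<0$. By Lemma \ref{le:sign}, $K$ has a unique zero $x_+$ to the right of $x_-$. It lies in $[0,1]$, and $I(x_-)=\int_{x_-}^{x_+}K\,dx$. Since $d(P^2f+R)/dx=K+O(\epsilon^N)$, we arrive at
\begin{equation}\label{eq:two}
\begin{aligned}
\xi(x_+,0)-\xi(x_-,0)\,T(x_+)&=O(\epsilon^N),\\
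\big[P^2f(\cdot,0)+R\big]_{x_-}^{x_+}-I(x_-)&=O(\epsilon^N).
\end{aligned}
\end{equation}

\emph{Step 3: the exponential factor.} For $\tau\neq0$, let $T_N$ be the Taylor polynomial of $T(x_+)$ in $(\alpha,\rho)$ of degree $N-1$, with $x_\pm$ held fixed. It is the product of $\exp(-\nu(x_+-x_-)/\tau^2)$ and a polynomial in $x_\pm,\alpha,\rho,\tau,1/\tau,1/\nu$. As $x_+-x_-\ge1/2$, it extends smoothly by zero to $\tau=0$.

We claim that $T(x_+)-T_N=O(\epsilon^N)$, uniformly in $\tau$. If $\tau^2\ge\epsilon$, then $\tau^2/2\le P^2\le2\tau^2$ for all parameters on the segment from $0$ to $(\alpha,\rho)$. The derivatives of order $N$ of $T(x_+)$ are then $O(|\tau|^{-3N}e^{-1/(8\tau^2)})=O(1)$, and Taylor's formula applies. If $\tau^2<\epsilon$, then $P^2=O(\epsilon)$, and both $T(x_+)$ and $T_N$ are exponentially small in $1/\epsilon$.

In \eqref{eq:two}, replace $T(x_+)$ by $T_N$ and $I(x_-)$ by $M$, and call the resulting left-hand side $\Theta_N$. It is smooth in $(x_-,x_+,\alpha,\rho)$, with derivatives continuous in $\tau\in[-1/2,1/2]$. For $\alpha=\rho=0$ and $\tau\ne0$, the formulas for $\xi_0$ and $f_0$ give
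\[
\Theta_N=(-\Psi_1,\ \Psi_2+\tau^2\Psi_1/\nu).
\]
By \eqref{eq:jac} and continuity, $\Theta_N$ has a nondegenerate zero at $(x^0_-,x^0_+)$ for $\alpha=\rho=0$ and every $|\tau|\le1/2$.

\emph{Step 4: conclusion.} For $\alpha=\rho=0$, the first equation in \eqref{eq:two} says that $(1-wx)e^{wx}$ has the same value at $x_-$ and $x_+$, or that $x_+=0$ if $\tau=0$. It has a unique root $x_+\ge0$. By compactness, $x_+$ and $I(x_-)$ therefore converge as $\epsilon\to0$ to their values for the frozen equation, uniformly in $(x_-,\tau)$. The limit of $I$ is continuous in $(x_-,\tau)$ and equals $M$ at $x^0_-\in[-2,-1]$. It is strictly decreasing in $x_-$: by comparison if $\tau\ne0$, and because it equals $x_-^2$ if $\tau=0$.

Consequently, $I(x_-)=M$ has a solution for small $\epsilon$, and all solutions satisfy $x_\pm\to x^0_\pm$ uniformly. At such a solution $\Theta_N=O(\epsilon^N)$. It thus lies within $O(\epsilon^N)$ of the zero of $\Theta_N$ given by the implicit function theorem. Taylor's formula for that zero yields an expansion with coefficients continuous in $\tau$. For $\tau\neq0$, this expansion applies to the solutions from Lemma \ref{le:conv}, so its coefficients are the $a^\pm_{ij}(\tau)$.
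\end{proof}

We now check that the free boundary problem describes the optimal policy, including the case $1\in[q_-,q_+]$. The argument follows the shadow price method of \cite{kmk10,gms,csz}.

\begin{proposition}\label{prop:shadow}
The free boundary problem has at most one solution. If $(k,q_-,q_+)$ is a solution, then \eqref{eq:shadow} is a shadow price. It is optimal to keep $q_t$ in $[q_-,q_+]$ by reflection, and to consume shadow wealth at the relative rate $c(q_t)$. For $\eta_S=0$, the maximal utility equals the frictionless one for the endowment $\varpi\eta_B$, where
\begin{equation}\label{eq:ce}
\varpi=\left(1+\frac{(1-\gamma)(\theta-q_-)^2}{\kappa}\right)^{-\gamma/(1-\gamma)},
\end{equation}
to be read as $\exp(-(\theta-q_-)^2/\kappa)$ for $\gamma=1$.
\end{proposition}

\begin{proof}
Define
\[
v=\frac1{1+pk},\qquad\tilde\sigma=\sigma v,\qquad\chi=\sigma q(\gamma-1+v),\qquad\tilde\mu=\chi\tilde\sigma,
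\]
and $\psi=\mu q-\sigma^2(\gamma q^2+u)/2$. Then $\gamma c=\delta+(\gamma-1)\psi$, and \eqref{eq:ode} says that $\psi'=cqk$. Hence $\gamma c'=(\gamma-1)qkc$. Since $c(q_-)\ge\min(c_0,\delta/\gamma)$, the function $c$ is positive.

Set $q_0=q_-$ if the initial fraction in terms of the ask price is at most $q_-$, and $q_0=q_+$ if the one in terms of the bid price is at least $q_+$. Otherwise, the intermediate value theorem gives $q_0$ with $q_0=\eta_S\tilde S_0/(\eta_B+\eta_S\tilde S_0)$. Let
\[
dq_t=\big(cq+p(\tilde\mu-q\tilde\sigma^2)\big)dt+p\tilde\sigma\,dW_t+dL^-_t-dL^+_t
\]
be reflected at $q_\pm$. The coefficients are Lipschitz, so a strong solution exists \cite{sk}. If $q_-=1$, then $L^-=0$, because at $1$ the diffusion coefficient vanishes and the drift is positive. Thus $k(q_t)\,dL^\pm_t=0$ in all cases.

Let $\cA$ be the generator of $q_t$, and let $\Gamma_0,\Gamma_1$ be primitives of $k$ and $qk$. We have $pkv=1-v$, $u=p(1-v)$ and $u'=p^2v^2k'+p'(1-v^2)$. Together with \eqref{eq:ode}, this yields
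\begin{align*}
\cA\Gamma_0&=(\mu-\sigma^2/2)-(\tilde\mu-\tilde\sigma^2/2),\\
\cA\Gamma_1&=q\cA\Gamma_0+\tfrac12\sigma^2pv(1-v)=\psi-\tfrac12\sigma^2q^2\big(v^2+(\gamma-1)(2v-1)\big).
\end{align*}
The first identity shows that $d\tilde S/\tilde S=\tilde\mu\,dt+\tilde\sigma\,dW$. Define
\[
dV/V=q\,d\tilde S/\tilde S-c\,dt,\qquad V_0=\eta_B+\eta_S\tilde S_0,
\]
and $C=cV$, $\varphi=qV/\tilde S$, $\varphi^0=(1-q)V$. By It\^o's formula, $d\varphi/\varphi=(dL^--dL^+)/q$. So shares are only bought when $\tilde S=S$ and only sold when $\tilde S=(1-\lambda)S$. The same is true at time zero.

The liquidation value is $V(1-q+q\exp(-\int_q^{q_+}k))$. It is clearly positive for $q\le1$. For $q>1$, we have $k<1/(q(q-1))$, hence $\int_q^{q_+}k<\log(q/(q-1))$, and it is positive as well. So the policy is admissible.

Put $H=e^{-\delta t}C^{-\gamma}$. As $\gamma\log c-(\gamma-1)\Gamma_1$ is constant, the second identity gives $dH=-\chi H\,dW$. Hence $H$ and $H\tilde S$ are local martingales. Consider any admissible policy, with consumption $\bar C$ and wealth $\bar V\ge0$ in terms of $\tilde S$. Since $\tilde S$ lies in the spread, $H\bar V+\int H\bar C\,dt$ is a nonnegative local supermartingale, and so $E\int_0^\infty H\bar C\,dt\le H_0V_0$. For $C$ we have equality. Indeed, $HV\exp(\int c\,dt)$ is a stochastic exponential with bounded integrand, and $c$ is bounded away from zero. Optimality now follows from
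\[
e^{-\delta t}\big(\cU(\bar C_t)-\cU(C_t)\big)\le H_t(\bar C_t-C_t).
\]
The same argument applies to frictionless trading at the price $\tilde S$, which is therefore a shadow price.

For $\gamma\ne1$, the maximal utility is $H_0V_0/(1-\gamma)=c(q_0)^{-\gamma}\cU(V_0)$. For $\gamma=1$, the drift of $\log V$ is $q^2\tilde\sigma^2/2-\delta$, and $\cA\psi=\delta(\psi-q^2\tilde\sigma^2/2)$. So the maximal utility is $(\log(\delta V_0)-1)/\delta+\psi(q_0)/\delta^2$. Taking $q_0=q_-$ gives \eqref{eq:ce}.

In particular, $q_-$ is unique. It determines $k$ as long as $q\neq1$. Equation \eqref{eq:ode} prescribes $k(1)$, and the difference $y$ of two solutions satisfies $p^2y'=-(2c(1)/\sigma^2+o(1))y$ near $1$. This forces $y=0$ to the right of $1$. Hence $k$ and its first zero $q_+$ are unique, too.
\end{proof}

We can now state the expansion in terms of the original parameters.

\begin{theorem}\label{thm:main}
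There are constants $\varepsilon>0$ and $A_1,A_2,\dots$, depending only on $\gamma$, such that the following holds, with $h,\tau,\alpha,\rho$ as in \eqref{eq:h} and \eqref{eq:param}.
\begin{enumerate}
\item If $\alpha+\rho\le2\varepsilon$, the optimal trading boundaries satisfy, for all $N\ge1$,
\[
\Big|q_\pm-\theta-h\sum_{i+j<N}a^\pm_{ij}(\tau)\,\alpha^i\rho^j\Big|\le A_N\,h\,(\alpha+\rho)^N.
\]
\item If $h\le\varepsilon\min(\theta,|1-\theta|)$, then
\[
q_\pm=\theta+h\sum_{i,j\ge0}a^\pm_{ij}(\tau)\,\alpha^i\rho^j,
\]
and the series converges absolutely.
\end{enumerate}
Each coefficient $a^\pm_{ij}$ is bounded and continuous on $(-1,1)$. For $\tau\neq0$ it is a recursively computable rational function of $\tau$ and $e^{2w}$, and $a^\pm_{00}=\pm1-\cL(w)$.
\end{theorem}

\begin{proof}
For small $\varepsilon$, the solutions from Lemmas \ref{le:conv} and \ref{le:asym} satisfy all requirements of Definition \ref{def:fbp}, by Lemma \ref{le:sign}. So Proposition \ref{prop:shadow} applies to them. As $\rho/\tau=h/(1-\theta)$, part (2) follows from Lemma \ref{le:conv}. That lemma also gives $|a^\pm_{ij}|\le3r^{-i-j}|\tau|^{-j}$, which proves (1) and boundedness for $|\tau|\ge1/2$. For $|\tau|\le1/2$, use Lemma \ref{le:asym}. The threshold can be taken independent of $N$ after enlarging $A_N$, since $x_\pm$ and the coefficients are bounded.
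\end{proof}

\begin{corollary}\label{cor:uniform}
Let $(\theta,\kappa)$ range over a compact subset of $(0,\infty)^2$. Then $\alpha+\rho=O(\lambda^{1/4})$ uniformly as $\lambda\to0$. In particular,
\begin{align*}
q_\pm&=\theta+h\big(\pm1-\cL(w)+O(\lambda^{1/4})\big),\\
1-\varpi&=\theta\lambda\,\frac{(1+\cL(w))^2}{4\cL(w)}\,\big(1+O(\lambda^{1/4})\big).
\end{align*}
There is $\varepsilon'>0$ such that the series converge for $\lambda\le\varepsilon'(1-\theta)^2$. Along a sequence with $\lambda\to0$, the cube-root law $q_+-q_-\sim2h_0$ holds if and only if $\lambda/(1-\theta)^4\to0$.
\end{corollary}

\begin{proof}
We have $\Lambda=\gamma Mh^3/D^2$, where $M$ is bounded away from zero, and $D^2\ge\kappa\theta h$. Hence $\rho^4\le\theta^3\Lambda/(\gamma\kappa M)$. Moreover, $h=\rho D/\theta\le\rho|1-\theta|+\rho\sqrt{\kappa h/\theta}$, so that
\[
h\le2\rho|1-\theta|+\kappa\rho^2/\theta.
\]
In view of Theorem \ref{thm:main}, \eqref{eq:h} and \eqref{eq:ce}, this gives all assertions but the last. For the last one, \eqref{eq:h} yields
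\[
\left(\frac{h_0}h\right)^3=\frac{3\cL(w)}{w}\,\frac\lambda\Lambda,\qquad4w^2\cL(w)=\frac{\kappa^3\Lambda}{\gamma\theta(1-\theta)^4},
\]
and $3\cL(w)/w\to1$ if and only if $w\to0$.
\end{proof}

Thus the relative loss of wealth is of order $\lambda^{2/3}$ for fixed $\theta\ne1$. For large $w$ it is about $\theta\lambda$, the cost of a single round trip in the stock position. At the same time, the no-trade region moves from being centered at $\theta$ to lying almost entirely below it.

\begin{remark}
Let us compute the first corrections. Put $s=2\rho/\tau-\alpha$ and $J=\cL/w-\cL^2-1/3$. To first order, \eqref{eq:ODE} reads $U'+w(1+sx)U=-2x$. To order zero, $w\int xU\,dx=4J$. So \eqref{eq:BC} becomes
\[
\int_{x_-}^{x_+}xe^{w(x+sx^2/2)}dx=0,\qquad x_-^2-x_+^2=4\cL+4\alpha J.
\]
Linearizing at $x^0_\pm$, we find
\[
a^\pm_{10}=\frac{\cL''(w)/2+J(\coth w\mp1)}{\pm1-\cL(w)},\qquad a^\pm_{01}=-\frac{\cL''(w)}{\tau(\pm1-\cL(w))}.
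\]
For $\gamma=1$ and fixed $\theta<1$, re-expansion in $\lambda^{1/3}$ shows that these terms and the leading one contribute
\[
\left(\frac{\kappa^2}{30(1-\theta)^2}+\frac{\kappa(5\theta-3)}{10(1-\theta)}\right)\lambda
\]
to the width at order $\lambda$. This agrees with the $\delta$-dependent part of the corresponding term in \cite[Corollary 4.7]{gms}.
\end{remark}

\begin{remark}
For $\theta$ slightly above one, $q_-$ reaches $1$ at a spread of order $(1-\theta)^2$. By \eqref{eq:contr}, $q_+$ is independent of $\lambda$ once $q_-\le1$, a phenomenon discovered in \cite{htz}. So $q_+$ has a singularity on the real $\lambda$-axis at the scale where part (2) of Theorem \ref{thm:main} ceases to apply.
\end{remark}

\section{The radius of convergence}

For $\theta\neq1$, the boundaries are power series in $\lambda^{1/3}$ \cite{gms,choi}. By the \emph{radius in $\lambda$} of such a series we mean the cube of its radius of convergence. Formula \eqref{eq:h} suggests that it is governed by the inverse of
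\[
F(w)=4w^2\cL(w)=4w(w\coth w-1).
\]
In this section, $w$ is a complex variable.

\begin{lemma}\label{le:F}
The equation $e^\zeta=1+\zeta$ has exactly one root $\zeta$ with $0<\Im\zeta\le4\pi$. Let $\Omega$ be the component of $\{|F|<|\zeta|^2\}$ containing $0$. Then $\Omega$ is bounded, $F^{1/3}$ maps it conformally onto the disc $\{|z|<|\zeta|^{2/3}\}$, and $\partial\Omega$ contains a simple zero of $F'$.
\end{lemma}

\begin{proof}
The only real root of $e^y=1+y$ is $0$. A number $y=s+ib$ with $b>0$ is a root if and only if
\[
1+s=b\cot b\qquad\text{and}\qquad e^{b\cot b-1}\,\frac{\sin b}{b}=1.
\]
The left-hand side of the last equation is less than one on $(0,\pi)$, and negative where $\sin b<0$. On $(2n\pi,(2n+1)\pi)$, $n\ge1$, it decreases from $\infty$ to $0$, since its logarithmic derivative is $-((b\cot b-1)^2+b^2)/b$. It is less than one at $2n\pi+\pi/2$. So there is exactly one root with $2n\pi<b<2n\pi+\pi/2$ for each $n\ge1$, and there are no others with $b>0$. For $n=1$, the relation $e^{2s}=(1+s)^2+b^2$ gives $1.8<\Re\zeta<2.2$ and $|\zeta|<8.2$. All nonzero roots other than $\zeta,\bar\zeta$ have modulus greater than $4\pi$.

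Next,
\[
F'(w)=\frac{(e^{2w}-1-2w)(e^{-2w}-1+2w)}{\sinh^2w}.
\]
The nonzero roots of each factor are simple. None is common to both, as this would require $1-4w^2=1$. If $e^{2w}=1+2w$ and $w\ne0$, then $w\coth w=1+w$ and $F(w)=(2w)^2$. As $F$ is odd, its critical values at points other than $0$ have modulus $|\zeta|^2$ or modulus greater than $16\pi^2$.

Let $\Omega_t$ be the component of $\{|F|<t\}$ containing $0$. It is bounded, because $|\coth w|\ge1/2$ on the boundaries of the squares $|\Re w|,|\Im w|\le n\pi$. Let $t_*$ be the supremum of all $t$ such that $0$ is the only critical point in $\Omega_t$.

Consider the polygon from $0$ via $0.9$ to $\zeta/2$. On its first edge, $|F|<1$. On its second edge, $|w|\le4.1$ and $|\coth w|\le\coth0.9<1.4$. Hence $|F|<111$ on the polygon, and $t_*\le111<16\pi^2$.

The boundary of $\Omega_{t_*}$ contains a critical point. Otherwise it would consist of regular level curves of $|F|$, and for $t$ slightly above $t_*$ the set $\Omega_t$ would lie in a small neighbourhood of $\overline{\Omega_{t_*}}$, contrary to the definition of $t_*$. Therefore $t_*=|\zeta|^2$.

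Finally, $F$ is a proper map from $\Omega=\Omega_{t_*}$ onto a disc, and it is unramified away from the center. A connected finite covering of a punctured disc is a punctured disc. So $0$ is the only zero of $F$ in $\Omega$, the degree is three, and $F^{1/3}$ is conformal.
\end{proof}

\begin{theorem}\label{thm:radius}
For $\theta\ne1$, let $\lambda_*$ be the radius in $\lambda$ of the power series of $q_-=\underline\theta$, of $q_+$, or of $\overline\theta$. Then
\[
\frac{\kappa^3\lambda_*}{\gamma\theta(1-\theta)^4}\longrightarrow|\zeta|^2\qquad\text{as}\quad\frac{(1+\theta)|1-\theta|}{\kappa}\to0.
\]
\end{theorem}

\begin{proof}
We use a scaling which does not depend on $\lambda$:
\[
q=\theta+\frac{\theta(1-\theta)^2}{\kappa}\,x,\qquad k=\frac{\gamma(1-\theta)^2}{\kappa^2}\,K,\qquad\Lambda=\frac{\gamma\theta(1-\theta)^4}{\kappa^3}\,Z.
\]
Then \eqref{eq:ode} becomes \eqref{eq:ODE} with both $\tau$ and $\nu$ replaced by $1$, and with
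\[
\alpha=(1-\theta)^2/\kappa,\qquad\rho=\theta(1-\theta)/\kappa.
\]
The side conditions are $K(x_\pm)=0$ and $\int K\,dx=Z$. In the limit under consideration, $\alpha,\rho\to0$ and $\Lambda/Z=\gamma\alpha\rho(\alpha+\rho)\to0$. So the change of variable from $\lambda^{1/3}$ to $z=Z^{1/3}$ is asymptotically linear for bounded $z$. It thus suffices to show that the radius of convergence in $z$ tends to $z_0:=|\zeta|^{2/3}$.

\emph{Reduction to one variable.} Write $x_\pm=m\pm w$, and solve the equation along the segment from $x_-$ to $x_+$ with $K(x_-)=0$. For $(m,w)$ in a bounded subset of $\mathbb C^2$, this is a regular perturbation of $K'+K=-2x$. So $K(x_+)/w$ is holomorphic for small $\alpha,\rho$, and converges uniformly to
\[
4e^{-w}\,\frac{\sinh w}{w}\,(1-w\coth w-m).
\]
The compact set $\overline\Omega$ contains no pole of $F$. By the implicit function theorem, $K(x_+)/w=0$ therefore has a holomorphic solution $m(w)$ on a fixed neighbourhood of $\overline\Omega$, which converges uniformly to $1-w\coth w$. The corresponding integral $Z(w)=\int K\,dx$ converges uniformly to $F(w)$.

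Interchanging the endpoints shows that, near $0$, $m$ is even and $Z$ is odd. Since $P^2K'=-2x$ where $K=0$, we have $m(0)=0$. It follows that $K=w^2-x^2+O(w^3)$ and $Z=4w^3/3+O(w^5)$. For small real $w>0$, we obtain the solution of the free boundary problem, by Lemma \ref{le:sign}. Hence the series in question are those of
\[
x_\pm(z)=m(w(z))\pm w(z),
\]
where $w(z)$ is the local inverse of $Z^{1/3}$. Note that $x_-(z)=x_+(-z)$.

\emph{Lower bound.} Both $Z$ and $F$ vanish to third order at $0$. So $Z/F\to1$ and $Z^{1/3}\to F^{1/3}$ uniformly on $\Omega$. By Lemma \ref{le:F} and Rouch\'e's theorem, $w(z)$ extends holomorphically to any given disc $|z|<z_1$ with $z_1<z_0$, once $\alpha,\rho$ are small. Its values lie in $\Omega$, so $x_\pm$ extend as well. The same holds for $\overline\theta$, as the denominator in \eqref{eq:ask} tends to one.

\emph{Upper bound.} Let $w_*\in\partial\Omega$ be a simple critical point of $F$. Choose $w_n\in\Omega$ with $w_n\to w_*$ and $F^{1/3}(w_n)\to z_*$; then $|z_*|=z_0$. Near $w_*$, use the branches of $F^{1/3}$ and $Z^{1/3}$ with values close to $z_*$. There are arbitrarily small discs $\Delta$ around $w_*$ and $\Delta'$ around $z_*$ with the following properties, for all small $\alpha,\rho$. The function $Z^{1/3}$ takes every value of $\Delta'$ exactly twice in $\Delta$. It has exactly one critical point in $\Delta$, which is simple and is mapped into $\Delta'$. So its two-valued inverse has a square-root branch point in $\Delta'$, and no local branch of it extends meromorphically to $\Delta'$.

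But for a fixed large $n$ and small $\alpha,\rho$, our function $w(z)$ is such a local branch near $F^{1/3}(w_n)$. Hence $w(z)$ is not meromorphic on any disc centered at $0$ which contains $\Delta'$. Since $2w(z)=\pm(x_\pm(z)-x_\pm(-z))$, neither $x_+$ nor $x_-$ is meromorphic there. By \eqref{eq:ask}, neither is $\overline\theta$. As $\Delta'$ was arbitrarily small, the proof is complete.
\end{proof}

For comparison, we consider the limiting case $\gamma=1$, $\kappa=0$, $0<\theta<1$. It describes the growth-optimal portfolio studied in \cite{gms2}. Here \eqref{eq:ode} gives $q_\pm=\theta\pm a$ and $u=a^2-(q-\theta)^2$ for some $a>0$. Moreover, $k=1/(p-u)-1/p$, and $p-u$ is affine in $q$. Differentiating $\int k\,dq$ with respect to $a$ shows that
\[
\Lambda=\Phi(a):=\int_0^a\frac{4y^2\,dy}{(\theta^2-y^2)((1-\theta)^2-y^2)}.
\]

\begin{proposition}\label{prop:growth}
Let $\theta_*=\min(\theta,1-\theta)$. If $\theta_*\ge1/14$, the power series of $a$ in $\lambda^{1/3}$ converges for all $\lambda\in(0,1)$. Otherwise, its radius in $\lambda$ equals
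\[
2\sin\left(\frac{2\pi\theta_*}{1-2\theta_*}\right)<1.
\]
\end{proposition}

\begin{proof}
By symmetry, let $\theta\le1/2$. The residues of $\Phi'$ at $\theta$ and $1-\theta$ are $-2\theta/(1-2\theta)$ and $2(1-\theta)/(1-2\theta)$. For $\theta=1/2$, there is a double pole with residue $2$. All residues are real, so $\Re\Phi$ is single-valued. It vanishes on the imaginary axis, including $\infty$.

We continue the three branches of $a$ along rays from $\Lambda=0$, by solving $a'=1/\Phi'(a)$. This vector field is holomorphic on the Riemann sphere except at $0$. So $a$ stays holomorphic until it reaches $0$ or $\infty$, which can only happen for imaginary $\Lambda$.

The six trajectories over the imaginary rays leave $0$ in the directions $\pi/6+j\pi/3$. Two of them follow the imaginary axis and reach $\infty$ at $|\Lambda|=2\pi$. The other four remain in the open right or left half-plane. If one of these returns to $0$, it traces a simple loop, and $|\Lambda|/(2\pi)$ is the modulus of the sum of the enclosed residues. For $\theta=1/2$, this gives $|\Lambda|=4\pi$.

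For $\theta<1/2$, they do return, because the level set $\{\Re\Phi=0\}$ is compact, avoids the poles, and is smooth away from $0$. The loop in the right half-plane surrounds $(0,\theta]$, where $\Re\Phi>0$. It does not surround $1-\theta$. Otherwise $\Re\Phi$ would vanish between the loop and the imaginary axis, by the maximum principle. Hence $a$ has a cube-root branch point at $|\Lambda|=4\pi\theta/(1-2\theta)$ on these four rays.

For $t\le1$, the image of $\{|\lambda|<t\}$ under $-\log(1-\lambda)$ is convex, and meets the imaginary axis in $\{|\Lambda|<2\arcsin(t/2)\}$. The claim follows, since $4\pi\theta/(1-2\theta)<\pi/3$ if and only if $\theta<1/14$.
\end{proof}

\section{Divergence in the degenerate case}

We finally turn to $\theta=1$. To prove divergence, we exploit that the coefficients depend polynomially on a parameter. This idea is known from the theory of normal forms (see \cite{pm}).

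\begin{theorem}\label{thm:div}
Let $\theta=1$. Then $q_+=1$ for small $\lambda$, and $q_-$ has an asymptotic expansion to all orders in powers of $\lambda^{1/2}$, beginning with
\[
q_-=1-\left(\frac{\kappa\lambda}{\gamma}\right)^{1/2}+\frac{\kappa\lambda}{3\gamma}+O(\lambda^{3/2}).
\]
For any given $\gamma$ and $\sigma$, this series has radius of convergence zero for Lebesgue-almost every $\delta$ satisfying the standing assumption.
\end{theorem}

\begin{proof}
Here $\tau=0$, $h^2=\kappa\Lambda/(4\gamma)$, $\alpha=h$ and $\rho^2=h/\kappa$. By Lemma \ref{le:sign}, $x_+=0$. Write $a_{ij}=a^-_{ij}(0)$. For $\tau=0$, equation \eqref{eq:ODE} is even in $\rho$, so $a_{ij}=0$ for odd $j$ by Lemma \ref{le:asym}. Theorem \ref{thm:main} thus gives the asymptotic series
\begin{equation}\label{eq:Pi}
q_-\sim1+\sum_{n\ge0}\Pi_n(1/\kappa)\,h^{n+1},\qquad\Pi_n(s)=\sum_{j=0}^na_{n-j,2j}\,s^j.
\end{equation}
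Near zero, $h$ is an invertible analytic function of $\lambda^{1/2}$. So it suffices to study \eqref{eq:Pi}.

To find the leading coefficients of the $\Pi_n$, we again let $\alpha,\rho>0$ vary independently. As $K$ is bounded, we have
\[
U=\rho^2x^2K+O(\alpha),\qquad U'+K=-2x+O(\alpha),\qquad U(x_-)=U(0)=0.
\]
Put $m_j=\int_{x_-}^0x^jK\,dx$, so that $m_0=4$. Multiplying by $x^j$ and integrating by parts, we get
\[
m_j=j\rho^2m_{j+1}+\frac{2x_-^{j+2}}{j+2}+O(\alpha).
\]
For $j=0$, this shows that $x_-=-2+O(\alpha)$. Iteration then yields
\[
m_1=\sum_{n<N}\frac{2(-2)^{n+3}\,n!}{n+3}\,\rho^{2n}+O(\alpha+\rho^{2N}).
\]
Moreover, $K=-(x^2+U)'+O(\alpha)$, and so $\int_{x_-}^0(x^2+U)K\,dx=8+O(\alpha)$. Integrating the exact equation \eqref{eq:ODE}, we obtain
\[
x_-^2=4+\alpha m_1+8(1-\gamma)\alpha\rho^2+O(\alpha^2).
\]
Now compare this with Lemma \ref{le:asym}, first for $\alpha\to0$ and then for $\alpha=\rho^{2N}$. It follows that $a_{0j}=0$ for $j\ge1$, and that
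\[
a_{1,2n}=\frac{4(-2)^n\,n!}{n+3},\qquad n\neq1.
\]
The case $n=0$ gives the first terms stated above. For $n\ge2$, the polynomial $\Pi_{n+1}$ has degree $n$ and leading coefficient $a_{1,2n}$.

By a theorem of P\'olya (see \cite{az}), the real points at which a nonconstant monic polynomial has modulus at most one form a set of Lebesgue measure at most $4$. By scaling, for every $A>0$ the set $\{s\in\mathbb R:|\Pi_{n+1}(s)|\le A^n\}$ has measure at most $4A|a_{1,2n}|^{-1/n}$. This tends to zero as $n\to\infty$. So the intersection of these sets over $n\ge2$ is a null set. If \eqref{eq:Pi} has a positive radius of convergence, then $1/\kappa$ lies in this intersection for some integer $A$. As $\kappa$ is a nonconstant affine function of $\delta$, the assertion follows.
\end{proof}

We do not know whether the exceptional null set is empty.

\end{document}
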